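# A Short Proof of the Convergence Rates for CGNE in Hilbert Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Egger showed that the conjugate gradient method for the normal equations (CGNE), preconditioned in a Hilbert scale and stopped by the discrepancy principle, has error $O(\delta^{u/(a+u)})$ at noise level $\delta$. Here the operator is bounded and injective on the space of index $-a$, the preconditioning index lies in $[-a/2,0]$, and the solution satisfies a source condition of order $u>0$. We give a short proof for all these parameters and every discrepancy constant $\tau>1$. It rests on one estimate for the last residual polynomial, which follows from the minimal residual property and $1+x\le e^x$. No update polynomials, interlacing of zeros or interpolation between iterates are needed.

## 1 Introduction

We are concerned with the equation

$$Tx=y \tag{1}$$

for a bounded linear operator $T:\mathcal X\to\mathcal Y$ between real Hilbert spaces. (Complex spaces may be regarded as real ones without changing the iteration below.) In place of $y$ one is given $y^\delta$ with

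$$\|y-y^\delta\|\le\delta,\qquad \delta>0. \tag{2}$$

When (1) is ill-posed, an iterative solver must be terminated before it fits the noise. For a fixed $\tau>1$, the discrepancy principle selects the first index $k_*\ge0$ at which the iterate satisfies

$$\|y^\delta-Tx^\delta_{k_*}\|\le\tau\delta. \tag{3}$$

The order optimality of CGNE under such a rule goes back to Nemirovskii [11]; the standard accounts are [5] and [4, Chapter 7]. Egger [2, Theorem 4] extended it to CGNE preconditioned in a Hilbert scale. That theorem is the subject of this note.

The standard proof uses $|r_k'(0)|$, where $r_k$ is the $k$th residual polynomial, as a reciprocal regularization parameter. It has three parts:

(a) The $k$th residual is estimated in terms of $|r_k'(0)|$. Since the residual exceeds $\tau\delta$ only for $k<k_*$, this bounds $|r'_{k_*-1}(0)|$, but not $|r'_{k_*}(0)|$.

(b) The increment $|r'_{k_*}(0)|-|r'_{k_*-1}(0)|$ is estimated separately. This uses the update polynomials $(r_{k-1}-r_k)/\lambda$, which form a second orthogonal family, together with interlacing of zeros and a spectral splitting.

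(c) A further spectral splitting converts the bound for $|r'_{k_*}(0)|$ into an error bound.

In [2], parts (a) and (c) are adapted to Hilbert scales, and the reader is referred to [4] for (b). The same scheme underlies later work on kernel methods [1] and rational Krylov methods [9]. The closest simplification we know is due to Hucker and Reiß [8]. Working in finite dimensions and without preconditioning, they avoid update polynomials by interpolating between consecutive iterates. In exchange, they have to locate the zeros of the interpolated polynomials and extend (a) to them.

We replace (a) and (b) by a direct estimate of the residual at step $k-1$ in terms of $|r_k'(0)|$. Its proof takes a few lines and involves only the factors of $r_k$. Part (c) and the passage to Hilbert scales follow known arguments, which we give in full. Apart from basic spectral theory, we quote two results: the minimal residual property of CGNE and the Löwner–Heinz inequality. The bounds on iteration numbers in [2, Theorem 5] are a separate matter and are not treated.

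Section 2 collects the assumptions and the two quoted results. Section 3 contains the proof of the rates. An example in Section 4 shows why the last step is the critical one.

## 2 Background on Hilbert scales and conjugate gradients

### 2.1 Hilbert scales and the source condition

The use of Hilbert scales in regularization originates with Natterer [10]. We work in the setting of [2, 3], where the scale supplies a preconditioner.

**Definition 1** *Let $L$ be a densely defined selfadjoint operator in $\mathcal X$ with a positive lower bound. For $t\in\mathbb R$, the space $\mathcal X_t$ is the completion of $\mathcal D(L^t)$ in the norm $\|x\|_t=\|L^tx\|$.*

**Assumption 1**

(A1) *Equation (1) has a solution $x^\dagger\in\mathcal X$.*

(A2) *There are $a,\overline m>0$ with $\|Tx\|\le\overline m\|x\|_{-a}$ for all $x\in\mathcal X$, and the continuous extension of $T$ to $\mathcal X_{-a}$ is injective.*

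As in [2], we fix $s$ with $-a/2\le s\le0$. The operator $L^{-s}$ extends to an isometry from $\mathcal X$ onto $\mathcal X_s\subset\mathcal X_{-a}$. Hence $B:=TL^{-s}$ extends to a bounded injective operator from $\mathcal X$ to $\mathcal Y$, with

$$T=BL^s,\qquad \|B\xi\|\le\overline m\|L^{-(a+s)}\xi\|\quad(\xi\in\mathcal X). \tag{4}$$

For an initial guess $x_0\in\mathcal X$ and numbers $u,\rho>0$, the source condition is

$$x^\dagger-x_0=L^{-s}(B^*B)^{\frac{u-s}{2(a+s)}}w,\qquad \|w\|\le\rho. \tag{5}$$

We write $A=BB^*$, $|B|=(B^*B)^{1/2}$ and

$$\nu=\frac{a+u}{2(a+s)},\qquad \beta=\frac{a}{2(a+s)},\qquad \theta=2\beta-1=\frac{-s}{a+s}.$$

Thus $1/2\le\beta\le1$, $\beta<\nu$ and $0\le\theta\le1$. Following [2, Remark 5], we also measure errors in the norm

$$|\!|\!|x|\!|\!|:=\big\||B|^{-\theta}L^sx\big\|,$$

which is defined when $L^sx\in\mathcal R(|B|^\theta)$.

The *Löwner–Heinz inequality* [6] states that bounded selfadjoint operators with $0\le P\le Q$ satisfy $P^\theta\le Q^\theta$ for $0\le\theta\le1$. Used as in [3], it allows us to work entirely in the data space.

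**Proposition 1** *Let Assumption 1 hold and $-a/2\le s\le0$.*

(i) *If (5) holds, then $y-Tx_0=A^\nu\omega$ for some $\omega\in\mathcal Y$ with $\|\omega\|\le\rho$.*

(ii) *If $x\in\mathcal X$ and $Tx=A^\beta v$ for some $v\in\mathcal Y$, then $\overline m^{-\theta}\|x\|\le|\!|\!|x|\!|\!|\le\|v\|$.*

PROOF. In the polar decomposition $B=U|B|$, the factor $U$ is an isometry because $B$ is injective. Moreover, $A^t=U|B|^{2t}U^*$ for $t>0$. By (4) and (5),

$$y-Tx_0=U|B|^{2\nu}w=A^\nu Uw,$$

which proves (i).

The hypothesis of (ii) reads $BL^sx=B|B|^\theta U^*v$. Hence $L^sx=|B|^\theta U^*v$ and $|\!|\!|x|\!|\!|=\|U^*v\|\le\|v\|$. By (4) we have $|B|^2\le\overline m^2L^{-2(a+s)}$, and the Löwner–Heinz inequality gives $|B|^{2\theta}\le\overline m^{2\theta}L^{2s}$. Therefore, for every $\xi\in\mathcal X$,

$$|\langle x,L^s\xi\rangle|=|\langle U^*v,|B|^\theta\xi\rangle|\le\overline m^{\theta}\,|\!|\!|x|\!|\!|\,\|L^s\xi\|.$$

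Since $L^s$ has dense range, (ii) follows. □

### 2.2 The minimal residual property of CGNE

The only fact about CGNE that we need is its classical characterization.

**Theorem 1** *(cf. [7], [4, Theorem 7.3]) Let $B:\mathcal X\to\mathcal Y$ be bounded and linear, and let $d_0\in\mathcal Y$. Apply CGNE to $B\xi=d_0$, starting from $\xi_0=0$, and put $d_k=d_0-B\xi_k$. The iteration can be continued as long as $B^*d_k\ne0$, and $\xi_k$ minimizes $\|d_0-B\xi\|$ over $\operatorname{span}\{(B^*B)^jB^*d_0:0\le j<k\}$.*

Let $\Pi_k$ be the set of real polynomials $\varphi$ of degree at most $k$ with $\varphi(0)=1$. Let $\sigma$ be the spectral measure of $A=BB^*$ associated with $d_0$. It is supported in $[0,\|A\|]$ and satisfies $\|\varphi(A)d_0\|^2=\int\varphi^2\,d\sigma$. In this notation, Theorem 1 says that there is a *residual polynomial* $r_k\in\Pi_k$ with

$$d_k=r_k(A)d_0,\qquad \|d_k\|^2=\min_{\varphi\in\Pi_k}\int\varphi^2\,d\sigma. \tag{6}$$

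## 3 Convergence rates for the preconditioned iteration

We consider the method of [2], written here without auxiliary vectors.

**Algorithm 1 (HSCGNE)** Set $x_0^\delta=x_0$, $d_0=y^\delta-Tx_0$ and $p_1=L^{-2s}T^*d_0$. For $k=1,2,\dots$, as long as $T^*d_{k-1}\neq0$, compute

$$
\begin{aligned}
\alpha_k&=\|L^{-s}T^*d_{k-1}\|^2/\|Tp_k\|^2,\\
x_k^\delta&=x_{k-1}^\delta+\alpha_kp_k,\\
d_k&=d_{k-1}-\alpha_kTp_k,\\
p_{k+1}&=L^{-2s}T^*d_k+\frac{\|L^{-s}T^*d_k\|^2}{\|L^{-s}T^*d_{k-1}\|^2}\,p_k .
\end{aligned}
$$

**Remark 1** By (A2), $|\langle T^*v,L^ax\rangle|\le\overline m\|v\|\|x\|$ for $v\in\mathcal Y$ and $x\in\mathcal D(L^a)$. Thus $\mathcal R(T^*)\subset\mathcal D(L^a)\subset\mathcal D(L^{-2s})$, and the iterates lie in $\mathcal X$. Since $T=BL^s$ and $B^*=L^{-s}T^*$, the substitution $\xi_k=L^s(x_k^\delta-x_0)$ turns Algorithm 1 into CGNE for $B\xi=d_0$, with search directions $L^sp_k$. In particular, the residuals $d_k=y^\delta-Tx_k^\delta$ satisfy (6).

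The first lemma is classical. We include its proof, which also yields the one orthogonality relation that we need.

**Lemma 1** *Let $k\ge1$ and $\|d_k\|<\|d_{k-1}\|$. Then $r_k(\lambda)=\prod_{j=1}^k(1-c_j\lambda)$ with all $c_j>0$, and the polynomials $q_j(\lambda)=\prod_{i\ne j}(1-c_i\lambda)$ satisfy*

$$\int\lambda|q_j|^2\,d\sigma=c_j\int\lambda^2|q_j|^2\,d\sigma. \tag{7}$$

PROOF. Since $r_k\in\Pi_k$, such a factorization exists with complex numbers $c_j$, possibly zero. The first order condition in (6) is $\int\lambda\varphi r_k\,d\sigma=0$ for all real, and hence all complex, polynomials $\varphi$ of degree less than $k$. Taking $\varphi=\overline{q_j}$ gives (7).

If either integral in (7) vanished, then $\lambda q_j=0$, and so $r_k=q_j=\operatorname{Re}q_j$, would hold $\sigma$-almost everywhere. As $\operatorname{Re}q_j\in\Pi_{k-1}$, this would give $\|d_{k-1}\|\le\|d_k\|$. So both integrals are positive, and $c_j>0$. □

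The next estimate is the main step. Its left side belongs to step $k-1$, whereas $t$ belongs to step $k$.

**Lemma 2** *Let $k\ge1$ and $\|d_k\|<\|d_{k-1}\|$, and put $t=|r_k'(0)|=c_1+\dots+c_k$. Then*

$$\|d_{k-1}\|\le e^{\eta}\,\|e^{-\eta tA}d_0\|\qquad\text{for all } 0\le\eta\le\tfrac12. \tag{8}$$

PROOF. Let $c_1$ be the largest of the $c_j$, and put $q=q_1\in\Pi_{k-1}$ and $\psi(\lambda)=\lambda(1-c_1\lambda)$. By (7), $\int q^2\psi\,d\sigma=0$. Hence (6) gives, for every real $\gamma$,

$$\|d_{k-1}\|^2\le\int q^2\,d\sigma=\int q^2(1+\gamma\psi)\,d\sigma\le\int q^2e^{\gamma\psi}\,d\sigma. \tag{9}$$

Since $0<c_j\le c_1$, we have for all $\lambda\ge0$

$$(1-c_j\lambda)^2\le1-2c_j\lambda+c_jc_1\lambda^2=1-c_j(\lambda+\psi)\le e^{-c_j(\lambda+\psi)}.$$

Multiplying over $j\ge2$ yields $q^2\le e^{-(t-c_1)(\lambda+\psi)}$. Also $c_1\psi\le1-c_1\lambda$, the difference being $(1-c_1\lambda)^2$. With $\gamma=t-c_1+2\eta c_1\ge2\eta t$ we obtain

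$$q^2e^{\gamma\psi}\le e^{-(t-c_1)\lambda+2\eta c_1\psi}\le e^{2\eta-\gamma\lambda}\le e^{2\eta-2\eta t\lambda}.$$

Inserting this into (9) proves (8). □

We can now prove [2, Theorem 4], including the version in the stronger norm from [2, Remark 5].

**Theorem 2** *Let Assumption 1 and (2) hold, let $-a/2\le s\le0$ and $\tau>1$, and suppose that (5) holds with $u,\rho>0$. Then Algorithm 1 reaches the stopping index $k_*$ of (3) after finitely many steps, and*

$$\overline m^{-\theta}\|x_{k_*}^\delta-x^\dagger\|\le|\!|\!|x_{k_*}^\delta-x^\dagger|\!|\!|\le C\,\rho^{\frac a{a+u}}\,\delta^{\frac u{a+u}},$$

*where $C$ depends only on $a$, $s$, $u$ and $\tau$.*

PROOF. Put $n=y^\delta-y$. By Proposition 1(i), $d_0=A^\nu\omega+n$ with $\|\omega\|\le\rho$. Since $\lambda^\nu e^{-h\lambda}\le(\nu/h)^\nu$ for $\lambda\ge0$ and $h>0$,

$$\|e^{-hA}d_0\|\le\delta+(\nu/h)^\nu\rho. \tag{10}$$

*Termination.* If $T^*d_k=0$ for some $k$, then $\|d_k\|^2=\langle d_k,n\rangle$, so $\|d_k\|\le\delta$ and $k_*\le k$. Otherwise, take $\varphi=(1-\lambda/b)^k$ with $b>\|A\|$ in (6). This gives $\|d_k\|\le\|e^{-(k/b)A}d_0\|$, which is less than $\tau\delta$ for large $k$ by (10).

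*The last residual polynomial.* Write $k=k_*$. Fix $\eta\in(0,1/2]$, depending only on $\tau$, with $e^\eta<\tau$. Define $\kappa,\epsilon>0$ by

$$\kappa=(\eta/\nu)^\nu(\tau e^{-\eta}-1),\qquad \epsilon^\nu\rho=\kappa\delta.$$

We claim that

$$1-\lambda/\epsilon\le r_k(\lambda)\le1\qquad\text{for }0\le\lambda\le\epsilon. \tag{11}$$

For $k=0$ this holds because $r_0=1$. For $k\ge1$ we have $\|d_k\|\le\tau\delta<\|d_{k-1}\|$, so Lemma 2 and (10) give

$$\tau\delta<e^\eta\Big(\delta+\Big(\frac{\nu}{\eta t}\Big)^{\nu}\rho\Big),\qquad\text{that is,}\qquad t<1/\epsilon. \tag{12}$$

For $0\le\lambda\le\epsilon$, all the numbers $c_j\lambda$ therefore lie in $[0,1]$. Hence $1-t\lambda\le\prod_j(1-c_j\lambda)\le1$, which proves (11).

*The error.* The vector $f=T(x^\dagger-x_k^\delta)=d_k-n$ satisfies

$$\|f\|\le(\tau+1)\delta,\qquad f=r_k(A)A^\nu\omega-(I-r_k(A))n.$$

We use this representation on the spectral interval $[0,\epsilon]$, noting that $\lambda^\nu r_k$ and $1-r_k$ vanish at $\lambda=0$. It follows that $f=A^\beta v$ with

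$$v=g_1(A)\omega-g_2(A)n+g_3(A)f,$$

where

$$g_1=\lambda^{\nu-\beta}r_k\,\mathbf 1_{(0,\epsilon]},\qquad g_2=\lambda^{-\beta}(1-r_k)\,\mathbf 1_{(0,\epsilon]},\qquad g_3=\lambda^{-\beta}\,\mathbf 1_{(\epsilon,\infty)}.$$

By (11) and $\beta\le\min\{1,\nu\}$, we have $|g_1|\le\epsilon^{\nu-\beta}$ and $|g_2|,|g_3|\le\epsilon^{-\beta}$. Consequently

$$\|v\|\le\epsilon^{-\beta}\big(\epsilon^\nu\rho+(\tau+2)\delta\big)=(\kappa+\tau+2)\,\kappa^{-\beta/\nu}\,\rho^{\beta/\nu}\,\delta^{1-\beta/\nu}.$$

Since $\beta/\nu=a/(a+u)$, Proposition 1(ii) completes the proof. □

**Remark 2** Take $L=I$, $s=0$, $a=1$, $u=2\mu$ and $x_0=0$, and restrict $T$ to $\mathcal N(T)^\perp$. Theorem 2 then gives the classical bound $C\rho^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}$ for CGNE when $x^\dagger=(T^*T)^\mu w$ with $\mu>0$ and $\|w\|\le\rho$; cf. [11] and [4, Theorem 7.12]. In this case, and also for the strongest preconditioner $s=-a/2$, the Löwner–Heinz inequality is not needed, since $\theta\in\{0,1\}$.

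**Remark 3** Removing the factor of $r_k$ that belongs to its smallest zero, and then using orthogonality, is Nemirovskii's idea [11]. He applies it to $\|d_k\|$. In (9), the reduced polynomial also serves as a competitor at step $k-1$, and the orthogonality relation enters with a free multiplier $\gamma$. This multiplier absorbs the growth of $q^2$ on the whole half-line, so the position of the other zeros plays no role. The splitting in the last part of the proof of Theorem 2 is that of [4, Lemma 7.11] and [2, Lemma 2], with a single fixed threshold.

The comparison with $e^{-hA}$ is due to Hucker and Reiß. Their Proposition 4.6 and Lemma 4.7 in [8] give $\|d_k\|\le\|e^{-tA/2}d_0\|$; for their treatment of the deterministic rates, see [8, Proposition 7.12 and Remark 7.13]. In their setting one can also assemble a variant of (8), with $(1-2\eta)^{-1}$ in place of $e^\eta$ and $\eta<1/2$, by applying [8, Lemma 4.3(a), Proposition 4.6, Lemma 4.7] to $(1-2\eta)r_{k-1}+2\eta r_k$. That route depends on the interlacing properties in [8, Lemma 4.5] and on the extension of Nemirovskii's inequality to interpolated polynomials. The contribution of this note is the direct proof of Lemma 2, which needs neither.

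## 4 An example

The following example shows that $|r'_{k_*}(0)|$ cannot be bounded by a constant multiple of $|r'_{k_*-1}(0)|$. This is why the standard proof needs part (b), and why the shift of index in Lemma 2 matters.

**Example 1 (A dominant last step)** Let $\mathcal X=\mathcal Y=\mathbb R^2$, $L=I$, $s=0$, $x_0=0$ and $T=\operatorname{diag}(1,\sqrt h)$ with $0<h\le1/2$. Fix $a,u>0$ and take $w=(1,1)$ in (5), so that $y=(1,\zeta)$ with $\zeta=h^\nu$. Let $y^\delta=y$ and $\delta=\zeta/(3\tau)$. Minimizing in (6) gives

$$|r_1'(0)|=\frac{1+h\zeta^2}{1+h^2\zeta^2}\le2,\qquad \|d_1\|^2=\frac{\zeta^2(1-h)^2}{1+h^2\zeta^2}\ge\frac{\zeta^2}{5}>(\tau\delta)^2.$$

At the next step, $r_2(\lambda)=(1-\lambda)(1-\lambda/h)$ and $d_2=0$. Thus $k_*=2$ and

$$|r'_{k_*-1}(0)|\le2,\qquad |r'_{k_*}(0)|=1+(3\tau\delta)^{-1/\nu}.$$

As $h\to0$, the order $\delta^{-1/\nu}$ of the bound (12) is attained, and the unbounded growth comes entirely from the last step.
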